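# Identification of Substitutable Register Context-Free Languages from Positive Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the identification in the limit from positive data of substitutable languages over infinite alphabets, for context-free grammars that store letters in registers and relate them by predicates. Numaya et al. (2023) amplified the learnability of unary predicates to that of substitutable context-free languages. They left open the case of richer grammars, such as those generating palindromes. We determine exactly when amplification is possible for register grammars. For any effective set of predicates, of arbitrary arities, that names two letters, the substitutable languages are identifiable if and only if the existential positive relations are identifiable and every Datalog program over the predicates is bounded. The same criterion holds for $k,l$-substitutable languages, and for first-order predicates it amounts to $\omega$-categoricity. For equality tests, we give a consistent learner with polynomial update time and no bound on the number of registers. Its grammar construction needs $r^{O(r)}$ examples per rule for $r$ registers, and this dependence is optimal. The same learner also infers linear equations over the integers.

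**Keywords:** Identification in the limit; Substitutable; Register context-free grammars; Infinite alphabets; Datalog

## 1. Introduction

Grammatical inference over infinite alphabets has developed along two lines. In *symbolic automata*, a transition tests one letter against a predicate. Argyros and D'Antoni (2018) turn a query learner for the predicates into one for the automata, while Fisman et al. (2022) and Habermehl and Loulergue (2026) study identification from positive and negative data. In *register automata* and their nominal counterparts, letters are stored and compared with each other. These have been learned from queries (Cassel et al., 2016; Moerman et al., 2017; Nakanishi et al., 2022) and from positive and negative data (Balachander et al., 2024). All those works concern regular languages of strings or trees. Numaya et al. (2023) carried the first line over to context-free languages (CFLs) and positive data, by combining predicate learners with the algorithm of Clark and Eyraud (2007). They showed in particular that substitutable CFLs are identifiable over every identifiable class of unary predicates closed under union. Their grammars cannot relate two letters, and so miss even the palindromes with a center marker. They proposed richer grammars and $k,l$-substitutability as future work, and discussed efficiency only informally.

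This paper solves the amplification problem for *register context-free grammars* with predicates of arbitrary arities. The direct analogue of the unary result is false: the predicates may be identifiable and closed under union, intersection and projection while the substitutable languages are not identifiable. We prove that there is exactly one further obstacle, namely unbounded recursion on the register contents (Theorem 6). The criterion holds for equality, for the orders of the rationals and of the integers, and for every effective $\omega$-categorical structure. We then give a consistent polynomial-time learner for the grammars of Cheng and Kaminski (1998), although their membership problem is NP-hard (Sakamoto and Ikeda, 2000; Senda et al., 2018). This learner also handles arithmetic constraints such as checksums. To our knowledge, these are the first learning results for register context-free grammars.

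Our hypothesis grammars and core sets adapt those of Clark and Eyraud (2007) and Yoshinaka (2008), and the use of continuously fed predicate learners follows Numaya et al. (2023). The characterization rests on an encoding of arbitrary Datalog proofs as substitutable languages. The efficient learner rests on a parser that uses substitutability to discard almost all register assignments.

## 2. Preliminaries

### 2.1. Identification in the limit from positive data

We use the paradigm of Gold (1967). A *concept* is a nonempty subset of a countable domain. A *presentation* of a concept is an infinite sequence that lists exactly its elements. A *learner* is an algorithm that reads a presentation and outputs a description after each element. It *identifies* a class if, on every presentation of every concept in the class, its outputs are eventually one fixed description of that concept. The class is then *identifiable*. A learner is *consistent* if each output covers all the examples read so far.

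**Theorem 1 (Angluin, 1980)** *In an identifiable class, every concept $C$ has a finite subset $F$ such that no concept $C'$ of the class satisfies $F\subseteq C'\subsetneq C$.*

Hence no concept of an identifiable class is the union of an ascending chain of smaller concepts of the class.

### 2.2. Languages and grammars

Let $\Sigma$ be a countable alphabet. Languages do not contain the empty string $\varepsilon$. For a *context* $\langle u,v\rangle\in\Sigma^*\times\Sigma^*$, we put $\langle u,v\rangle\odot x=uxv$. The set of nonempty substrings of strings in $L$ is $\mathrm{Sub}(L)$. The sets $L\cap\Sigma^n$ are the *slices* of $L$. We do not distinguish strings from tuples, so slices are relations on $\Sigma$.

For nonempty $x,y$, we write $x\sim_L y$ if some context $\chi$ has $\chi\odot x,\ \chi\odot y\in L$. We write $x\equiv_L y$ if $\chi\odot x\in L\iff\chi\odot y\in L$ for every $\chi$. The relation $\equiv_L$ is a congruence. For fixed $k,l\ge0$, the *outline* $o(x)$ is $x$ itself if $|x|<k+l$. Otherwise it consists of the first $k$ letters of $x$ followed by the last $l$ letters. Note that $o(xy)=o(o(x)o(y))$.

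**Definition 2 (Clark and Eyraud, 2007; Yoshinaka, 2008)** *A language $L$ is* substitutable *if $x\sim_L y$ implies $x\equiv_L y$. It is* $k,l$-substitutable *if this implication holds whenever $o(x)=o(y)$.*

Let $\Psi$ be a recursive set of *predicates*, each denoting a relation on $\Sigma$ of some arity. A *guard* is a formula built from predicates, equality, true and false by $\wedge$, $\vee$ and $\exists$. A relation is *definable* if it is the set $[\![\varphi]\!]$ of tuples satisfying a guard $\varphi$. We say that $\Psi$ *names* a letter $a$ if $\{a\}$ is definable. Throughout, $\Psi$ is *effective*: one can decide whether a given tuple satisfies a given guard.

**Example 1** *Let $\Gamma$ be a finite set known to the learner. For $\Sigma=\mathbb N\supseteq\Gamma$, the set $\Psi_=$ consists of $\ne$ and a name for each letter in $\Gamma$. For $\Sigma=\Gamma\times\mathbb Z$, a letter has a* tag *and a* value. *The set $\Psi_+$ consists of tests on tags and all linear equations with integer coefficients on values.*

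A *register context-free grammar* ($\Psi$-RCFG) is a tuple $G=\langle\Psi,V,P,S\rangle$. Each nonterminal in the finite set $V$ has some number of *registers*, and the start symbol $S$ has none. The finite set $P$ consists of rules
$$A(\bar x)\to B(\bar y)\,C(\bar z):\varphi \qquad\text{and}\qquad A(\bar x)\to y:\varphi ,$$
where $\bar x,\bar y,\bar z$ are tuples of variables, $y$ is a variable, and $\varphi$ is a guard. Replacing the variables by letters that satisfy $\varphi$ gives a *ground rule* over *ground nonterminals* $A(\bar a)$. The ground rules form a possibly infinite context-free grammar, whose language $\mathrm L(G)$ is a $\Psi$-RCFL. A ground rule or nonterminal is *useful* if it occurs in a derivation tree of a string of $\mathrm L(G)$. For related definitions, see Bojańczyk et al. (2014) and Senda et al. (2019).

We also allow right-hand sides consisting of two or more nonterminals, variables and named letters. Such a rule is split into rules of the above forms using auxiliary nonterminals that store its variables.

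**Example 2** *Over $\Psi_=$ with $\#\in\Gamma$, the rules $S\to xSx:x\ne\#$ and $S\to\#$ generate the palindromes with a center marker. Over $\Psi_+$, a register holding the running sum suffices to generate*
$$\{(a,i_1)\cdots(a,i_n)(b,i_1+\dots+i_n)\mid n\ge1,\ i_1,\dots,i_n\in\mathbb Z\}.$$
*Both languages are substitutable.*

**Lemma 3** *From a $\Psi$-RCFG $G$ and a number $n$, one can compute a guard for $\mathrm L(G)\cap\Sigma^n$. In particular, membership is decidable.*

**Proof** By induction on $n$, the relation $\{\bar aw\mid A(\bar a)\Rightarrow^*w\in\Sigma^n\}$ is defined by a disjunction over the rules for $A$ and the ways of splitting $w$, with the other variables existentially quantified. ■

A *(Datalog) program* over $\Psi$ (cf. Kanellakis et al., 1995) is a finite set of clauses
$$A(\bar x)\leftarrow B_1(\bar y_1),\dots,B_m(\bar y_m):\varphi\qquad(m\ge0).$$
An *instance* is a clause together with an assignment of letters to its variables that satisfies $\varphi$. Its atoms are called *facts*. The *stages* are defined by $A^{0}=\varnothing$, and $\bar a\in A^{i+1}$ iff some instance has head $A(\bar a)$ and all its body facts in stage $i$. A guard for $A^i$ is computable by induction on $i$. The relation $A^\infty=\bigcup_iA^i$ is called *Datalog-definable*. We call $\Psi$ *bounded* if for every program there is $i$ such that $A^i=A^\infty$ for all its symbols $A$.

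If $\Psi$ is bounded, then unary rules and $\varepsilon$-rules add no $\varepsilon$-free languages. Indeed, the nullable ground nonterminals and the pairs $N\Rightarrow^*N'$ are Datalog-definable, hence definable, so the usual elimination can be written with guards. We will see that $\Psi_=$ is bounded. Thus the $\Psi_=$-RCFLs include all $\varepsilon$-free languages of Cheng and Kaminski (1998) with constants in $\Gamma$.

### 2.3. Our learning target

An ordinary grammar has finitely many nonterminals, so each useful one appears in the derivation of a string of bounded length. With registers this can fail. The following is a variant of the thickness of Wakatsuki and Tomita (1993).

**Definition 4** *The* thickness *of a $\Psi$-RCFG is the least $\tau\le\infty$ such that every useful ground nonterminal occurs in a derivation tree of a string of the language of length at most $\tau$. The grammar is* thin *if $\tau$ is finite.*

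**Lemma 5** *If $\Psi$ is bounded, then every $\Psi$-RCFG is thin.*

**Proof** Form a program with symbols $A$ and $A'$ for each nonterminal $A$. It has a clause with head $S'$, empty body and guard true. A terminal rule for $A(\bar x)$ contributes a clause with head $A(\bar x)$, empty body and the same guard. A rule $A(\bar x)\to B(\bar y)C(\bar z):\varphi$ contributes the following clauses, all with guard $\varphi$:
$$A(\bar x)\leftarrow B(\bar y),C(\bar z),\qquad B'(\bar y)\leftarrow A'(\bar x),C(\bar z),\qquad C'(\bar z)\leftarrow A'(\bar x),B(\bar y).$$
If $A(\bar a)$ is useful, then $\bar a$ belongs to $A^\infty$ and to $(A')^\infty$. By induction, $\bar a\in A^i$ gives $A(\bar a)\Rightarrow^*w$ with $|w|\le2^i$, and $\bar a\in(A')^i$ gives $S\Rightarrow^*uA(\bar a)v$ with $|uv|\le2^i$. If the stages stabilize at $i$, the thickness is at most $2^{i+1}$. ■

Our main theorem is as follows. Languages are described by $\Psi$-RCFGs, definable relations by guards, and Datalog-definable relations by programs with a distinguished symbol. A learner for relations has to handle all positive arities.

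**Theorem 6** *Suppose that $\Psi$ names two letters, and let $k,l\ge0$. The following are equivalent.*

- *(a) The substitutable $\Psi$-RCFLs are identifiable.*
- *(b) The $k,l$-substitutable $\Psi$-RCFLs are identifiable.*
- *(c) The Datalog-definable relations are identifiable.*
- *(d) The definable relations are identifiable and $\Psi$ is bounded.*

*The named letters are needed only for the implication from (a) to (d).*

We prove this implication first. Substitutability is a severe restriction, which even the Dyck language violates, so we must show that substitutable languages can nevertheless express every recursion. We use two lemmas, proved in Appendix A. A language $T$ is an *outfix code* if $uv,uxv\in T$ implies $x=\varepsilon$. The first construction refines the bracketed grammars of Ginsburg and Harrison (1967).

**Lemma 7** *Take any set of instances of a program. For each instance $\gamma$, with head $F$ and body $F_1,\dots,F_m$, introduce new letters $\gamma_0,\dots,\gamma_m$ and the context-free rule*
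$$F\to\gamma_0F_1\gamma_1\cdots F_m\gamma_m .$$
*Then the language generated from any fact is a substitutable outfix code.*

Let $0$ and $1$ be the named letters. Suppose the letters of an alphabet $\Delta$ have distinct *codes* in $\Sigma^r$. For $a\in\Delta$ with code $c_1\cdots c_r$, define
$$e(a)=0c_10c_2\cdots0c_r0,\qquad h(a)=e(a)\,11\,e(a)\,e(a),$$
and extend $h$ to an injective homomorphism from $\Delta^*$ to $\Sigma^*$.

**Lemma 8** *If $T\subseteq\Delta^+$ is a substitutable outfix code, then $h(T)$ is substitutable.*

In particular, let $\Delta=\Sigma^r$, with each tuple as its own code. A relation $R\subseteq\Sigma^r$ is a set of one-letter strings over $\Delta$, and hence a substitutable outfix code. So $h(R)$ is substitutable. If $R=[\![\varphi]\!]$, it is generated by the rule $S\to h(\bar x):\varphi$.

**Proposition 9** *In Theorem 6, (a) implies (d).*

**Proof** Given a presentation of a definable relation $R$, pass its image under $h$ to the language learner. From each hypothesis $G$, compute a guard for $\{\bar a\mid h(\bar a)\in\mathrm L(G)\}$ by Lemma 3. These guards converge to one for $R$.

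Next suppose that $\Psi$ is not bounded. Then some program has a symbol $A$ with $A^i\ne A^\infty$ for all $i$. Add the clause $S\leftarrow A(\bar x):\text{true}$ for a new symbol $S$. Let $T$ be the language generated from $S$ in Lemma 7 using all instances. Let $T_i$ be the one obtained using only instances whose body facts are in stage $i$. Then $T_1\subseteq T_2\subseteq\cdots$ has union $T$. Also $T_i\neq T$, because $T_i$ does not use the instance $S\leftarrow A(\bar a)$ for $\bar a\in A^\infty-A^i$.

Code the letter $\gamma_j$ by a fixed-length binary representation of its clause and of $j$, followed by the values of the variables, padded with $0$s to a common length. For a fixed clause, $h(\gamma_j)$ is then a fixed sequence of variables and named letters. Thus $h(T)$ is generated by a $\Psi$-RCFG with one rule per clause. Adding the guards for stage $i$ gives a grammar for $h(T_i)$. All these languages are substitutable by Lemmas 7 and 8, which contradicts Theorem 1. ■

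Definable relations are closed under union. For unary predicates and no registers, this closure and identifiability suffice (Numaya et al., 2023, Corollary 6). With registers they do not.

**Proposition 10** *There is a finite $\Psi$ whose definable relations are identifiable, but whose substitutable $\Psi$-RCFLs are not.*

**Proof** Let $\Sigma=\{0,1\}\cup(\mathbb N\times\mathbb Z)$. Let $\Psi$ consist of names for $0$ and $1$ and the successor relation from $(c,i)$ to $(c,i+1)$. The usual program for its transitive closure never stabilizes, so (a) fails by Proposition 9.

A *pattern* specifies for each coordinate whether it is $0$, $1$ or a pair. It also partitions the pair coordinates into groups, and requires equal first components and fixed differences of second components within each group. Patterns are definable. Conversely, a conjunction of atoms is effectively a finite union of patterns, as one sees by treating each connected set of variables separately. A projection of a pattern is a pattern. So every guard is effectively a finite union of patterns, and $\Psi$ is effective.

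For a tuple $\bar a$, let $\theta_{\bar a}$ be the pattern of $\bar a$ that groups together all coordinates with equal first components. It is the least definable relation containing $\bar a$. Every pattern has this form, since there are infinitely many first components. Consider the *greedy learner*, which adds $\theta_{\bar a}$ as a disjunct whenever an example $\bar a$ is not yet covered. It stays inside the target. The target is a finite union of relations $\theta_{\bar a}$, and once these $\bar a$ have appeared the learner has converged. ■

The other half of (d) cannot be dropped either. If $\Psi$ consists of names for all letters of an infinite alphabet, then it is bounded, since a program mentions only finitely many names. But all finite subsets of $\Sigma$ and $\Sigma$ itself are definable, as in Proposition 5 of Numaya et al. (2023).

## 3. Learner

This section proves the remaining implications of Theorem 6. The learner sees neither the registers of the target grammar nor its guards. It therefore applies the relation learner to the slices of the target, and builds its own registers from them.

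Let $K$ be a set of strings of lengths $1,\dots,n$, whose slices are given by guards $\kappa_1,\dots,\kappa_n$. The grammar $G(K)=G(\kappa_1,\dots,\kappa_n)$ has the start symbol $S$ and one nonterminal with $m$ registers for each $1\le m\le n$. We write $\langle\!\langle x\rangle\!\rangle$ for the ground nonterminal whose registers hold the string $x$. The ground rules are as follows, where $a\in\Sigma$:
$$\begin{aligned}
\langle\!\langle x\rangle\!\rangle&\to\langle\!\langle y\rangle\!\rangle\langle\!\langle z\rangle\!\rangle &&\text{if } x\sim_K yz, &\qquad \langle\!\langle x\rangle\!\rangle&\to a&&\text{if } x\sim_K a,\\
S&\to\langle\!\langle y\rangle\!\rangle\langle\!\langle z\rangle\!\rangle &&\text{if } yz\in K, & S&\to a&&\text{if } a\in K.
\end{aligned}$$
This is a $\Psi$-RCFG, because for $|x|=m$ and $|y|=m'$ the relation $x\sim_Ky$ has the guard
$$\bigvee_{i+j\le n-\max(m,m')}\ \exists u\in\Sigma^i\ \exists v\in\Sigma^j\ \bigl(\kappa_{i+m+j}(uxv)\wedge\kappa_{i+m'+j}(uyv)\bigr).$$
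The grammar is computable in time polynomial in $n$ and the sizes of the $\kappa_m$.

Let $L_*$ be a substitutable target language.

**Lemma 11** *We have $K\subseteq\mathrm L(G(K))$. If $K\subseteq L_*$, then $\langle\!\langle x\rangle\!\rangle\Rightarrow^*w\in\Sigma^+$ implies $x\equiv_{L_*}w$, and $\mathrm L(G(K))\subseteq L_*$.*

**Proof** Every $x\in\mathrm{Sub}(K)$ satisfies $x\sim_Kx$, so $\langle\!\langle x\rangle\!\rangle\Rightarrow^*x$ by induction on $|x|$. The rules for $S$ give the first claim. If $K\subseteq L_*$, then $\sim_K$ implies the congruence $\equiv_{L_*}$, and the second claim follows by induction on derivations. Hence every string derived from $S$ is congruent to a member of $K$, and belongs to $L_*$. ■

Let $G_*$ be a grammar for $L_*$ with start symbol $S_*$ and finite thickness $\tau$. For each useful ground nonterminal $N$, choose a context $\chi_N$ and a string $\omega_N$ such that
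$$S_*\Rightarrow^*\chi_N\odot N,\qquad N\Rightarrow^*\omega_N,\qquad|\chi_N\odot\omega_N|\le\tau,$$
with $\chi_{S_*}=\langle\varepsilon,\varepsilon\rangle$. The *core set* is
$$C_*=\{\chi_N\odot\omega_N\}\cup\{\chi_N\odot\omega_{N_1}\omega_{N_2}\mid N\to N_1N_2\}\cup\{\chi_N\odot a\mid N\to a\},$$
taken over the useful ground nonterminals and rules. This subset of $L_*$ is usually infinite, but its strings have length at most $3\tau$.

**Lemma 12** *If $C_*\subseteq K$, then $L_*\subseteq\mathrm L(G(K))$.*

**Proof** In a derivation tree of $G_*$, relabel the root by $S$ and every other nonterminal node $N$ by $\langle\!\langle\omega_N\rangle\!\rangle$. At a non-root node, $\chi_N$ witnesses $\omega_N\sim_K\omega_{N_1}\omega_{N_2}$ or $\omega_N\sim_Ka$. At the root the context is empty, so $\omega_{N_1}\omega_{N_2}\in K$ or $a\in K$. The result is a derivation tree of $G(K)$. ■

Algorithm 1 runs a copy $\Lambda_m$ of a relation learner $\Lambda$ for each length $m$. We may assume that $\Lambda_m$ outputs only guards of arity $m$. No time need exist at which all the copies have converged. The algorithm therefore uses as few of them as suffice to explain the data.

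> **Algorithm 1:** Learning from slices
>
> **Input:** presentation $w_1,w_2,\dots$
>
> For $t=1,2,\dots$, do the following.
>
> 1. Let $W:=\{w_1,\dots,w_t\}$.
> 2. For each $m$ with $W\cap\Sigma^m\ne\varnothing$, feed all of $W\cap\Sigma^m$ to $\Lambda_m$ and let $\kappa_m$ be its last output. For all other $m$, let $\kappa_m$ be false.
> 3. Find the least $n\le t$ with $W\subseteq\mathrm L(G(\kappa_1,\dots,\kappa_n))$. If there is none, let $n:=t$.
> 4. Output $G(\kappa_1,\dots,\kappa_n)$.

The next theorem needs neither boundedness nor any closure property.

**Theorem 13** *Suppose $\Lambda$ identifies a class $\Phi$ of definable relations. Then Algorithm 1 identifies the substitutable languages that have a thin $\Psi$-RCFG and whose nonempty slices all belong to $\Phi$.*

**Proof** Step 3 is computable by Lemma 3. Let $K_n$ be the set of strings in $L_*$ of length at most $n$. By Lemmas 11 and 12, $\mathrm L(G(K_n))\subseteq L_*$ for every $n$, with equality for $n=3\tau$. Let $n_0$ be the least $n$ for which equality holds.

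If the $m$th slice is empty, then $\kappa_m$ is always false. Otherwise $\Lambda_m$ receives a presentation of that slice. So from some time on, $\kappa_1,\dots,\kappa_{n_0}$ are fixed and correct. For each $n<n_0$, a string of $L_*-\mathrm L(G(K_n))$ eventually appears. For all sufficiently large $t$, the algorithm therefore selects $n_0$ and outputs the same correct grammar. ■

**Proof of Theorem 6** Every substitutable language is $k,l$-substitutable, so (b) implies (a). Proposition 9 gives (a) ⇒ (d).

(d) ⇒ (b). For $k=l=0$, apply Theorem 13 to the class of all definable relations, using Lemmas 3 and 5.

In general we type nonterminals by outlines, as is done over finite alphabets (Yoshinaka, 2015; Kuriyama, 2026). In $G(K)$, strengthen each condition $x\sim_Ky$ by $o(x)=o(y)$, which for fixed lengths is a guard. Lemma 11 then holds for $k,l$-substitutable targets with the same proof.

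Next, give the nonterminals of the target grammar extra registers holding the outline of the derived string, with one copy of each nonterminal for each outline length. The identity $o(xy)=o(o(x)o(y))$ lets guards maintain these registers. Add a new start symbol that inherits the rules of all copies of the old one and occurs on no right-hand side. This grammar is thin by Lemma 5. For every ground nonterminal other than the start symbol, all derived strings have the same outline. The proofs of Lemma 12 and Theorem 13 now apply unchanged.

(d) ⇒ (c). By boundedness, every Datalog-definable relation is definable, and a guard can be written as a one-clause program.

(c) ⇒ (d). The stages $A^i$ are Datalog-definable and have union $A^\infty$. By Theorem 1 they stabilize, so $\Psi$ is bounded. To learn guards, run the learner for programs. When it proposes $A^\infty$ at time $t$, output the guard for $A^i$, where $i\le t$ is least such that $A^i$ covers the data, or $i=t$ if there is none. Once the program is fixed and correct, $i$ converges to the least index with $A^i=A^\infty$. ■

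We now apply the criterion. By the Ryll-Nardzewski theorem (see Hodges, 1993), a countably infinite structure with countable signature is $\omega$-categorical iff, in each arity, it has only finitely many relations definable by first-order formulas without parameters.

**Corollary 14** *Let $\mathbb A$ be an infinite structure on $\Sigma$ in which first-order formulas with parameters are decidable. Let $\Psi$ consist of the formulas without parameters, and suppose it names two letters. Then the substitutable $\Psi$-RCFLs are identifiable if and only if $\mathbb A$ is $\omega$-categorical.*

**Proof** Suppose each arity has finitely many definable relations. Then $\Psi$ is bounded. At time $t$, consider those among the first $t$ guards of the right arity that cover the data. Output the first whose relation is minimal under inclusion, or true if there is none. Eventually only supersets of the target cover the data, so this learner converges correctly. Hence (d) holds.

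Conversely, suppose infinitely many $n$-ary relations are definable. For any finite $F\subseteq\Sigma^n$, two of them agree on $F$. The complement of their symmetric difference is a definable $R$ with $F\subseteq R\subsetneq\Sigma^n$. By Theorem 1, (d) fails. ■

With existential guards, the criterion also holds beyond $\omega$-categorical structures. Boundedness for the integer order goes back to Revesz (1993).

**Corollary 15** *The conditions of Theorem 6 hold for $\Psi_=$, and for $(\mathbb Q,<)$ and $(\mathbb Z,<)$ with finitely many named letters.*

**Proof** Let $\theta_{\bar a}$ list the atomic relations that hold among the entries of $\bar a$ and the named letters. For $\mathbb Z$, whenever two of these differ by $d>0$, let it also assert an increasing chain of $d$ steps between them. Every tuple satisfying $\theta_{\bar a}$ is the image of $\bar a$ under a map $\Sigma\to\Sigma$ that preserves the predicates. Such maps preserve guards, so $\theta_{\bar a}$ defines the least definable relation containing $\bar a$.

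Every infinite sequence in $\Sigma^n$ has $i<j$ with $\bar a_j\in[\![\theta_{\bar a_i}]\!]$. This follows from finiteness in the first two cases. For $\mathbb Z$, pass to a subsequence of constant order type and apply Dickson's lemma to the absolute differences.

Hence there is no infinite chain $R_1\subsetneq R_2\subsetneq\cdots$ of definable relations, since choosing $\bar a_i\in R_{i+1}-R_i$ would give a sequence with no such pair. So the stages of every program stabilize, and so do the hypotheses of the greedy learner from Proposition 10. This gives (d). ■

## 4. Learning efficiency

Algorithm 1 tests membership in a grammar that may have as many registers as an example has letters. The general problem is NP-hard already for $\Psi_=$. This section avoids it for both predicate sets of Example 1, using a parser that is always sound and becomes complete once enough data have been seen.

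For $\Psi_=$, a *renaming* is a permutation of $\Sigma$ that fixes each letter of $\Gamma$. The *shape* of a string is its orbit under renamings, and $\mathrm{hull}(U)$ consists of all renamings of strings in $U$. Every $\Psi_=$-RCFL equals its hull.

For $\Psi_+$, the *shape* of a string is its sequence of tags. The strings of one shape of length $n$ form a copy of $\mathbb Z^n$. We let $\mathrm{hull}(U)$ consist of the integer affine combinations of strings in $U$ of equal shape (cf. Helmbold et al., 1992). A language is *affine* if it equals its hull, that is, if each of its shapes contributes a coset of a subgroup. This is the relational version of the residue classes used by Numaya et al. (2023). Here our targets are the substitutable affine languages with thin grammars, such as the second language of Example 2.

Let $U\subseteq L_*$ be finite, with total bit length $\|U\|$, and let $K=\mathrm{hull}(U)$. In both settings $U\subseteq K\subseteq L_*$, and $G(K)$ is computable in polynomial time. The shapes in $\mathrm{Sub}(K)$ are those in $\mathrm{Sub}(U)$, so there are at most $\|U\|^2$ of them.

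**Lemma 16** *Given $U$, a string $x$ and a shape $s$ in $\mathrm{Sub}(U)$, one can in polynomial time decide whether $x\in K$, and find a string $y\sim_Kx$ of shape $s$ or report that none exists. The maximum bit length of a letter in $y$ exceeds that in $x$ by at most a polynomial in $\|U\|$.*

**Proof** For $\Psi_=$, membership in $K$ is a comparison of shapes. A suitable $y$ exists iff there are factorizations $u_1x_1v_1,\ u_2y_2v_2\in U$ such that $x_1$ has the shape of $x$, $y_2$ has shape $s$, $|u_1|=|u_2|$, and $u_1v_1$ and $u_2v_2$ have the same shape. Given these, take renamings with $\pi_1(x_1)=x$ and $\pi_2(u_2v_2)=\pi_1(u_1v_1)$, and put $y=\pi_2(y_2)$. We use the least available letters for all unconstrained choices.

For $\Psi_+$, membership in $K$ is a system of linear Diophantine equations. To find $y$, try each of the polynomially many shapes of contexts $\langle u,v\rangle$ occurring in $U$. The condition $uxv,uyv\in K$ is again such a system, in which the values of $x$ occur only on the right-hand side. The Smith normal form and its transformation matrices are computable in polynomial time (Kannan and Bachem, 1979). They decide solvability. They also give a solution by multiplying the right-hand side by a rational matrix of polynomial size that does not depend on the values of $x$. ■

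The *parser for $K$* processes the intervals $I$ of an input $w$ in order of length. Write $w_I$ for the substring at $I$. It computes two sets for each interval.

- If $|I|=1$, then $X_I=\{w_I\}$. Otherwise $X_I$ consists of all $yz$ with $y\in Y_{I_1}$ and $z\in Y_{I_2}$, for the splittings $I=I_1I_2$ into nonempty intervals.
- For each shape $s$, the set $Y_I$ contains *one* string $y$ of shape $s$ such that $y\sim_Kx$ for some $x\in X_I$, if there is one.

It accepts if $X_I\cap K\ne\varnothing$ for the whole interval. The parser thus commits to one arbitrary register assignment per shape and never backtracks. To show that this is harmless, we enlarge the core set. Let $E_N$ be the set of strings that have the shape of $\omega_N$ and are congruent to it modulo $\equiv_{L_*}$. Put
$$C'_*=C_*\cup\{\chi_N\odot yz\mid N\to N_1N_2\text{ is useful},\ y\in E_{N_1},\ z\in E_{N_2}\}.$$
This is again a subset of $L_*$ with strings of length at most $3\tau$.

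**Lemma 17** *The parser runs in time polynomial in the sizes of $U$ and $w$, and accepts only strings of $\mathrm L(G(K))$. If $C'_*\subseteq K$, it accepts every string of $L_*$.*

**Proof** We have $|Y_I|\le\|U\|^2$ and $|X_I|\le|w|\,\|U\|^4$, and all stored strings have length at most $2\|U\|$. By Lemma 16, the bit length of letters grows only additively over the $|w|$ levels. This gives the time bound. By induction, $y\in Y_I$ implies $\langle\!\langle y\rangle\!\rangle\Rightarrow^*w_I$, so accepted strings belong to $\mathrm L(G(K))$.

Now suppose $C'_*\subseteq K$, and fix a derivation tree of $w$ in $G_*$. We claim that whenever a node $N$ spans $I$,

1. some $x\in X_I$ has $\chi_N\odot x\in K$, and
2. $Y_I\cap E_N\ne\varnothing$.

For a terminal rule, (1) follows from the definition of $C_*$. For a branching rule, it follows from (2) at the children and the definition of $C'_*$. Given (1), we have $\omega_N\sim_Kx$, so $Y_I$ contains some $y$ with the shape of $\omega_N$. Lemma 11 gives $y\equiv_{L_*}w_I$. Moreover, $w_I\equiv_{L_*}\omega_N$, because these strings share the context $\chi_N$. Hence $y\in E_N$, which proves (2). At the root, (1) means acceptance. ■

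> **Algorithm 2:** Learning in polynomial time
>
> **Input:** presentation $w_1,w_2,\dots$
>
> For $t=1,2,\dots$, do the following.
>
> 1. Let $W:=\{w_1,\dots,w_t\}$.
> 2. If $t=1$, or the parser for $\mathrm{hull}(U)$ rejects some string of $W$, let $U:=W$.
> 3. Output $G(\mathrm{hull}(U))$.

A finite $F\subseteq L$ is a *characteristic set* of $L$ for a map from samples to grammars if the map returns a grammar for $L$ on every finite $U$ with $F\subseteq U\subseteq L$ (de la Higuera, 1997). Borrowing a term from Numaya et al. (2023), we call a finite $W_*\subseteq L_*$ *semi-characteristic* if $C'_*\subseteq\mathrm{hull}(W_*)$.

**Lemma 18** *Algorithm 2 is consistent, and each update takes time polynomial in the size of the data read. A semi-characteristic set $W_*$ is a characteristic set for the map $U\mapsto G(\mathrm{hull}(U))$. After reading $W_*$, Algorithm 2 changes its hypothesis at most once, and its final hypothesis is correct.*

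**Proof** The first two statements follow from Lemmas 11, 12 and 17. If $U$ is updated after $W_*$ has been read, then the new hypothesis is correct and the parser never rejects an example again. If $U$ is never updated after that time, then the parser accepts all of $L_*$. In this case too, the hypothesis is correct by Lemmas 11 and 17. ■

It remains to find small semi-characteristic sets. Let $g=|\Gamma|$. Suppose $G_*$ has $p$ rules, thickness $\tau$, and at most $r\ge1$ registers per nonterminal.

**Theorem 19** *Algorithm 2 identifies the class of all substitutable $\Psi_=$-RCFLs, consistently and with polynomial update time. The target has a semi-characteristic set of at most $2p(9r+g)^{12r}$ strings, each of length at most $3\tau$.*

**Proof** The grammar $G_*$ is thin by Corollary 15 and Lemma 5. We first apply a standard renaming argument (cf. Murawski et al., 2017). Fix a set $Q$ of $3r$ letters outside $\Gamma$, and relabel a derivation tree from the root down. Suppose a node has been renamed into $Q\cup\Gamma$. Its ground rule involves at most $3r$ letters, so some renaming agrees with the previous one on the registers of the node and maps the whole rule into $Q\cup\Gamma$. Apply it to the children. This gives a derivation tree of the same size over $Q\cup\Gamma$, in which every label stays in its orbit.

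We can therefore choose $\chi_N$ and $\omega_N$ with at most $3r$ distinct letters outside $\Gamma$. Make this choice for one $N$ in each orbit, and transport it to the others by renamings.

The useful ground rules fall into at most $p(3r+g)^{3r}$ orbits. Fix one, with left-hand side $N$. It determines the shape of $\chi_N\odot\omega_N$. For a branching rule, it also determines the orbits of $\chi_N$, of $y\in E_{N_1}$ and of $z\in E_{N_2}$. Each of the three contains at most $3r$ distinct letters outside $\Gamma$. The shape of $\chi_N\odot yz$ is then determined by the equalities among at most $9r$ letters, which leaves at most $(9r)^{9r}$ possibilities. The same bound holds for $\chi_N\odot a$ in the case of a terminal rule. So $C'_*$ has at most $2p(9r+g)^{12r}$ shapes, and one string of each shape suffices. ■

The dependence on $r$ is optimal up to the constant in the exponent, whatever the running time.

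**Proposition 20** *Let $g\ge2$, and consider any map from samples to grammars that has characteristic sets for all substitutable $\Psi_=$-RCFLs. For every $r$, some target with $r$ registers, $O(r)$ rules and thickness $O(r)$ has no characteristic set with fewer than $(\lfloor r/2\rfloor+g)^{\lceil r/2\rceil}$ strings.*

**Proof** Take $L=h(\Sigma^r)$, generated by storing $r$ letters and emitting their image one letter at a time. Suppose a characteristic set $F$ of $L$ is disjoint from $h(O)$ for some orbit $O\subseteq\Sigma^r$. The language $L'=h(\Sigma^r-O)$ is a substitutable $\Psi_=$-RCFL by Lemma 8, so it has a characteristic set $F'$. On $F\cup F'\subseteq L'$, the map must return both $L$ and $L'$, which is impossible.

Hence $|F|$ is at least the number of orbits of $\Sigma^r$. Fix the first $\lfloor r/2\rfloor$ entries to be distinct letters outside $\Gamma$, and choose each remaining entry among these and $\Gamma$. Different choices lie in different orbits. ■

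For $\Psi_+$, let $\mu$ be the maximum number of shapes taken by the pair $(\chi_N,\omega_N)$ as $N$ ranges over the useful ground nonterminals with a common symbol. It is finite for every thin grammar, and can be taken to be $1$ for the checksum language of Example 2.

**Theorem 21** *Algorithm 2 identifies the substitutable affine languages with thin $\Psi_+$-RCFGs, consistently and with polynomial update time. The target has a semi-characteristic set of $O(gp\mu^3\tau)$ strings, each of bit length polynomial in $\tau$ and the size of $G_*$.*

**Proof** A nonterminal contributes at most $\mu$ shapes to $C'_*$, a branching rule at most $\mu^3$, and a terminal rule at most $g\mu$. For each of these shapes, the strings of $L_*$ form a coset in $\mathbb Z^n$ with $n\le3\tau$. This coset is the hull of at most $n+1$ of its points, which we put into $W_*$.

To bound their size, fix the rules in a derivation tree and the disjuncts in their guards, along with the tags. The possible values form the solution set of a linear system of polynomial size. By the Smith normal form, this set is empty or the hull of points of polynomial bit length. The coset is a union of projections of such sets. So it contains a point of polynomial bit length, and its subgroup is generated by vectors of polynomial bit length. Finally, a lattice of rank $d$ generated by vectors of norm at most $M$ has a basis of vectors of norm at most $dM$. ■

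Thinness cannot be omitted from Theorem 21. The language of all strings $(b,n)(a,0)^n$ with $n\ge1$ is a substitutable affine $\Psi_+$-RCFL. So are its restrictions to $n\le m$ for each $m$, and Theorem 1 applies.

## 5. Discussions

Theorem 6 reduces the identification of substitutable register languages to a question about the predicates alone. The criterion is the same for every $k$ and $l$, and the learner needs no bound on the number of registers. When the criterion fails, Theorems 13 and 21 still give identifiable classes, by restricting the slices and requiring a thin grammar.

Our efficiency guarantees have two limitations that are familiar from finite alphabets. The lengths of the required examples depend on the thickness, which can be exponential even without registers. Also, the characteristic sets are for the grammar construction, and the incremental learner may revise its hypothesis once more after reading one. For $\Psi_=$, the constants must be known in advance, since otherwise the class contains every nonempty finite subset of $\Sigma$ as well as $\Sigma$.

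Two questions seem worth pursuing. For ordered alphabets we have identifiability but no counterpart of Theorem 19, because a derivation cannot in general be renamed into $O(r)$ letters. It would also be interesting to know whether the parser of Section 4 can support efficient query learning of wider classes of register grammars, such as those describing matched tags with arbitrary names.

## Appendix A.

**Proof of Lemma 7** Read the rules backwards, as reductions on strings of letters and facts. Each reduction removes a letter, so reduction terminates. Two distinct occurrences of right-hand sides cannot overlap: their intersection would contain the first letter of one of them, and that letter determines both the rule and its position. Hence every string $x$ has a unique normal form $\rho(x)$, and $F\Rightarrow^*w$ iff $\rho(w)=F$.

Strings with equal normal forms are therefore interchangeable in every context, and only $\varepsilon$ has normal form $\varepsilon$. Both assertions of the lemma thus follow from the next claim, in which the terminal strings $u,v,x,y$ may be empty:
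$$F\Rightarrow^*uxv\ \text{ and }\ F\Rightarrow^*uyv\quad\text{imply}\quad\rho(x)=\rho(y).$$

We use induction on $|uv|$. If $uv=\varepsilon$, both normal forms are $F$. Otherwise we may assume $u\ne\varepsilon$ by left-right symmetry. The first letter of $u$ shows that both derivations begin with the same rule $F\to\gamma_0F_1\cdots F_m\gamma_m$. Call the occurrences of letters produced by this first step *root letters*.

The string $u$ alone determines which of its positions hold root letters. To see this, for each instance $\delta$ with $n\ge1$ body facts, give weight $1$ to $\delta_0$ and $-1$ to $\delta_n$. Give all other letters weight $0$. A letter after the first position is a root letter iff its subscript is nonzero and the prefix before it has weight $1$. Symmetrically, $v$ alone determines its root letters.

So in both derivations, $u$ contains the root letters $\gamma_0,\dots,\gamma_i$ and $v$ contains $\gamma_j,\dots,\gamma_m$, at the same positions. Here $i<j\le m+1$, and $j=m+1$ means $v=\varepsilon$. If $i=m$, then $x=y=\varepsilon$. Otherwise let $u'$ be the part of $u$ after the root letter $\gamma_i$, and let $v'$ be the part of $v$ before the root letter $\gamma_j$ (empty if $j=m+1$).

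(Case 1) $j=i+1$. Then $F_j$ derives both $u'xv'$ and $u'yv'$, and the induction hypothesis applies.

(Case 2) $j>i+1$. Then
$$x=x'\,\gamma_{i+1}\,s_{i+2}\,\gamma_{i+2}\cdots s_{j-1}\,\gamma_{j-1}\,x'',$$
where $F_{i+1}\Rightarrow^*u'x'$ and $F_d\Rightarrow^*s_d$ for $i+1<d<j$. Also $F_j\Rightarrow^*x''v'$ if $j\le m$, and $x''=\varepsilon$ otherwise. The string $y$ has a decomposition of the same form, with end parts $y'$ and $y''$. The induction hypothesis for the contexts $\langle u',\varepsilon\rangle$ and $\langle\varepsilon,v'\rangle$ gives $\rho(x')=\rho(y')$ and $\rho(x'')=\rho(y'')$. Both middle parts reduce to $\gamma_{i+1}F_{i+2}\cdots F_{j-1}\gamma_{j-1}$. Hence $\rho(x)=\rho(y)$. ■

**Proof of Lemma 8** Call the factors $h(a)$ of an encoded string its *blocks*. Each $e(a)$ begins and ends with $0$ and has $0$ at every other position. Thus $11$ occurs in an encoded string only as the marker of a block.

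Suppose $uxv=h(w_1)$, $uyv=h(w_2)$ and $u'xv'=h(w_3)$ with $w_1,w_2,w_3\in T$. We must show $u'yv'\in h(T)$. If $w_1=w_2$, then $x=y$ and we are done. Otherwise remove the longest common prefix of $w_1$ and $w_2$, and then the longest common suffix of what remains. This gives $w_1=psp'$ and $w_2=ptp'$. Since $T$ is an outfix code, $s$ and $t$ are nonempty. Their first letters differ, and so do their last letters.

Let $\alpha$ and $\beta$ be the longest common prefix and suffix of $h(s)$ and $h(t)$. Both are shorter than a string $e(a)$. Write $h(s)=\alpha s'\beta$ and $h(t)=\alpha t'\beta$. The common prefix $u$ and common suffix $v$ of $h(w_1)$ and $h(w_2)$ satisfy $uu_0=h(p)\alpha$ and $v_0v=\beta h(p')$ for some $u_0,v_0$. Hence
$$x=u_0s'v_0,\qquad y=u_0t'v_0 .$$

The string $s'$ contains the factor $11\,e(a)$ of every block $h(a)$ of $h(s)$. In $h(w_3)=u'u_0s'v_0v'$, these markers fix the alignment with the blocks, and the copies of $e(a)$ identify the letters. Therefore $w_3=zsz'$, where $h(z)\alpha=u'u_0$ and $\beta h(z')=v_0v'$. Since $s\sim_Tt$ and $T$ is substitutable, $ztz'\in T$. Thus $u'yv'=h(ztz')\in h(T)$. ■
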